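# A SHORT PROOF OF BROWN'S EXAMPLES OF BERGER'S PHENOMENON

Claude

*Autonomous unpublished manuscript*

**Abstract.** The means of $p$ independent normal variables with unit variance are estimated under squared error, the $i$th error being weighted by $v(\theta_i)$. Brown (1980b) showed that the dimension at which the usual estimator $\delta_0(x)=x$ becomes inadmissible depends on $v$. We give short, self-contained proofs of both of his examples.

For $v(t)=e^{rt}$, $r\ne0$, the estimator $\delta_0$ is admissible if and only if $p=1$. For $v(t)=(1+t^2)^{r/2}$, and more generally for positive continuous $v$ with $v(t)\sim|t|^r$ as $|t|\to\infty$, it is admissible if and only if $(p-1)(1-r)\le1$. This includes the case of equality, which Brown left open. Inadmissibility in the second example follows from two pointwise inequalities for a single estimator, and one argument covers every $r<1$.

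*AMS subject classification.* 62C15, 62F10.

*Key words and phrases.* Admissibility, normal means, weighted quadratic loss.

## 1. Introduction.

Berger (1980) found that, in estimating several gamma scale parameters, reweighting the coordinate losses can change the dimension at which the usual estimator becomes inadmissible. Brown (1980b) reproduced this effect for normal means in two examples. The second is the main result of his paper: for the weight $(1+t^2)^{r/2}$, $r<1$, the dividing dimension is $(2-r)/(1-r)$.

The hard part of that result is inadmissibility. Brown's proof finds the asymptotic behavior of a risk difference as $\|\theta\|\to\infty$, identifies the generalized priors for which $\delta_0$ is Bayes, and then applies a necessary condition for admissibility from a separate paper, Brown (1980a). Negative $r$ requires a further argument, which is sketched. The proof below needs none of these steps. It constructs an estimator and bounds its improvement from below at all $\theta$ at once.

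Several ingredients are borrowed. The shape of the improved estimator, and the large constant in its denominator, come from Berger's solution of a differential inequality as adapted in Brown (1980b, (17)–(19), (29)). The exponential tilt in Section 2 is Brown's. Our admissibility proof follows the information inequality method of Hodges and Lehmann (1951), Stein (1956) and Karlin (1958), where Brown uses the method of Blyth (1951). What shortens the converse is to replace $1/v$ by its maximum over a moving interval, and to arrange that the other functions involved have slowly changing logarithms.

Related general approaches to admissibility are those of Brown and Hwang (1982) and Johnstone and Lalley (1984). The boundary case may also be accessible by their methods, and no priority is claimed for it.

*The risk difference.* Let $X=\theta+Z$, where $\theta\in R^p$ and $Z\sim N(0,I_p)$. For a positive continuous function $v$, the loss is

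$$L(\theta,a)=\frac{\sum_i v(\theta_i)(\theta_i-a_i)^2}{\sum_i v(\theta_i)}.\tag{1}$$

The loss is convex in $a$, so only nonrandomized estimators need be considered. If $\delta(x)=x+\gamma(x)$ has finite risk, expanding the square gives

$$\Delta(\theta):=\Big(\sum_i v(\theta_i)\Big)\,[R(\theta,\delta_0)-R(\theta,\delta)]=-\sum_i v(\theta_i)\,E_\theta[2Z_i\gamma_i(X)+\gamma_i^2(X)].\tag{2}$$

Write $\partial_i$ for the derivative in the $i$th coordinate. If $\gamma_i$ is locally absolutely continuous in $x_i$ and $E_\theta|\partial_i\gamma_i|<\infty$, integration by parts gives $E_\theta[Z_i\gamma_i]=E_\theta[\partial_i\gamma_i]$ (Stein (1981)). In that case

$$\Delta(\theta)=\sum_i v(\theta_i)\,E_\theta[-2\partial_i\gamma_i(X)-\gamma_i^2(X)].\tag{3}$$

No other statistical result is used.

## 2. Exponential weights.

**EXAMPLE 1.** *Let $v(t)=e^{rt}$, $r\ne0$. Then $\delta_0$ is inadmissible if and only if $p\ge2$. If $p\ge2$, $0<\mu\le1$ and $0<c<2|r|(p-1)\mu^3$, it is dominated by $x+\gamma(x)$, where*

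$$\gamma_i(x)=\frac{c\,(\operatorname{sgn}r)\,e^{-rx_i}}{e^{-rx_i}+\mu e^{r^2}\sum_{j\ne i}e^{-rx_j}}.\tag{4}$$

(The choice $\mu=e^{-r^2}$ gives Brown's estimator and his range for $c$.)

**PROOF.** Admissibility for $p=1$ is a case of criterion (7), which is proved in Section 3 for every positive continuous $v$.

Let $p\ge2$. Put $y_i=e^{-rx_i}$, $S=\sum_j y_j$ and $T_i=S-y_i$, and let $e^i$ be the $i$th unit vector. Then $\gamma_i(x)=\psi_i(x+re^i)$, where $\psi_i=c(\operatorname{sgn}r)\,y_i/(y_i+\mu T_i)$. For bounded $f$, completing the square gives

$$e^{r\theta_i}E_\theta f(X+re^i)=e^{-r^2/2}E_\theta[e^{rX_i}f(X)].\tag{5}$$

Apply this in (3) with $f=-2\partial_i\psi_i-\psi_i^2$. Since $\mu S\le y_i+\mu T_i\le S$ and $\sum_iT_i=(p-1)S$,

$$e^{r^2/2}\Delta(\theta)=E_\theta\sum_i\frac{2c|r|\mu T_i-c^2y_i}{(y_i+\mu T_i)^2}\ \ge\ \Big(2c|r|\mu(p-1)-\frac{c^2}{\mu^2}\Big)E_\theta\frac1S>0.\qquad\square\tag{6}$$

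For $\mu=1$ the first inequality in (6) is an equality, so the improvement is then known exactly.

## 3. Weights of power growth.

**EXAMPLE 2.** *Let $r$ be real, and let $v$ be positive and continuous with $v(t)/|t|^r\to1$ as $|t|\to\infty$; for instance, $v(t)=(1+t^2)^{r/2}$. If $r\ge1$, then $\delta_0$ is admissible for every $p$. If $r<1$, then $\delta_0$ is admissible if and only if*

$$p\le\kappa:=\frac{2-r}{1-r}.$$

(The two cases combine into the condition $(p-1)(1-r)\le1$. Taking $v\equiv1$ gives Stein's theorem.)

**PROOF.** Let $V(t)=\int_{-t}^t ds/v(s)$. We show that, for any positive continuous $v$, the estimator $\delta_0$ is admissible provided

$$\int_1^\infty V(t)^{1-p}\,dt=\infty.\tag{7}$$

This condition always holds for $p=1$. In the present example it holds for $r\ge1$, since then $V(t)=O(\log t)$. It also holds for $r<1$ and $p\le\kappa$, since then $V(t)=O(t^{1-r})$ and $(p-1)(1-r)\le1$.

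Suppose that $x+\gamma(x)$ is at least as good as $\delta_0$. Its risk is finite everywhere, so the bias $\beta_i(\theta)=E_\theta\gamma_i(X)$ is smooth and may be differentiated under the integral sign. Thus $\partial_i\beta_i=E_\theta[Z_i\gamma_i]$. Also $\beta_i^2\le E_\theta\gamma_i^2$. Dividing the inequality $\Delta\ge0$ by $\prod_jv(\theta_j)$ and using (2), we get

$$\sum_iW_i\beta_i^2\le-2\sum_iW_i\,\partial_i\beta_i,\qquad W_i=\prod_{j\ne i}\frac1{v(\theta_j)}.$$

Let $Q(t)$ be the integral of the left side over the cube $[-t,t]^p$, so that $Q'(t)$ is its integral over the surface of the cube. Let $F_i$ be the pair of faces $\theta_i=\pm t$ (two points of unit mass if $p=1$). Since $W_i$ does not depend on $\theta_i$, the $i$th term on the right can be integrated in $\theta_i$. The Cauchy–Schwarz inequality then gives

$$Q(t)\le2\sum_i\int_{F_i}W_i|\beta_i|\le2\,\big(2pV(t)^{p-1}\big)^{1/2}\,Q'(t)^{1/2}.\tag{8}$$

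If $Q(t_0)>0$ for some $t_0$, it follows that

$$\int_{t_0}^\infty V^{1-p}\,dt\le8p\int_{t_0}^\infty \frac{Q'}{Q^2}\,dt\le\frac{8p}{Q(t_0)},$$

contrary to (7). Hence every $\beta_i$ vanishes identically. Now (2) reads $0\le-\sum_iv(\theta_i)E_\theta\gamma_i^2$, so $\gamma=0$ almost everywhere. This proves admissibility.

*The idea of the converse.* Take $\gamma=-c\nabla\log D$, where $D(x)=\sum_jH(x_j)$ and $H''=1/v$. If $X$ could be replaced by $\theta$ in (3), the result would be

$$\frac cD\Big[2p-(2+c)\frac{\sum_i v(\theta_i)H'(\theta_i)^2}{\sum_iH(\theta_i)}\Big].$$

For power weights $vH'^2/H\to\kappa$, which accounts for the threshold. The obstacle, which Brown points out, is that the replacement is inaccurate when a coordinate of $\theta$ is near zero. However, only a lower bound for $H''$ is needed, and we are free to enlarge $H''$ as long as its behavior at infinity is unchanged.

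**PROOF OF CONVERSE.** Let $r<1$ and $p>\kappa$, and fix $c>0$ with $(2+c)\kappa<2p$. For $0<\varepsilon<1$, to be chosen at the end, define

$$w(t)=\max_{|s-t|\le1/\varepsilon}\frac1{v(s)},\qquad g(t)=\int_0^tw(s)\,ds,\qquad h(t)=\int_0^tg(s)\,ds\ \ge0.\tag{9}$$

The function $w$ is positive and continuous. As $|t|\to\infty$,

$$w\sim|t|^{-r},\qquad|g|\sim\frac{|t|^{1-r}}{1-r},\qquad h\sim\frac{|t|^{2-r}}{(1-r)(2-r)},$$

so that $w/|g|\to0$, $|g|/h\to0$ and $vg^2/h\to\kappa$. We can therefore choose first $a>0$ and then $b>0$ so large that $G=a+|g|$ and $H=b+h$ satisfy

$$w\le\varepsilon G,\qquad G\le\varepsilon H,\qquad vG^2\le(\kappa+\varepsilon)H\tag{10}$$

on the whole line. Indeed, the limits give each inequality outside a bounded interval, and the added constant takes care of that interval.

Put

$$\gamma_i(x)=-\frac{c\,g(x_i)}{D(x)},\qquad D(x)=\sum_jH(x_j).\tag{11}$$

By (10), $\gamma_i$ and $\partial_i\gamma_i$ are bounded, and (3) becomes

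$$\Delta(\theta)=c\,E_\theta\Big[2\sum_i\frac{v(\theta_i)w(X_i)}{D(X)}-(2+c)\sum_i\frac{v(\theta_i)g(X_i)^2}{D(X)^2}\Big].\tag{12}$$

The first two inequalities in (10) show that $\log G$ and $\log H$ are $\varepsilon$-Lipschitz. With $M=e^{\varepsilon\|Z\|}$ we thus have

$$|g(X_i)|\le G(X_i)\le M\,G(\theta_i),\qquad M^{-1}D(\theta)\le D(X)\le M\,D(\theta).$$

If $\|Z\|\le1/\varepsilon$, then $v(\theta_i)w(X_i)\ge1$ by the definition of $w$. Hence

$$\sum_i\frac{v(\theta_i)w(X_i)}{D(X)}\ \ge\ \frac{p\,M^{-1}\,1_{\{\|Z\|\le1/\varepsilon\}}}{D(\theta)}.\tag{13}$$

By the third inequality in (10),

$$\sum_i\frac{v(\theta_i)g(X_i)^2}{D(X)^2}\ \le\ M^4\,\frac{\sum_iv(\theta_i)G(\theta_i)^2}{D(\theta)^2}\ \le\ \frac{(\kappa+\varepsilon)M^4}{D(\theta)}.\tag{14}$$

Substituting in (12) gives, for every $\theta$,

$$\frac{D(\theta)\Delta(\theta)}c\ \ge\ 2p\,E\big[e^{-\varepsilon\|Z\|}1_{\{\|Z\|\le1/\varepsilon\}}\big]-(2+c)(\kappa+\varepsilon)\,E\,e^{4\varepsilon\|Z\|}.\tag{15}$$

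The right side does not involve $\theta$, $a$ or $b$. By dominated convergence it tends to $2p-(2+c)\kappa>0$ as $\varepsilon\to0$. For small $\varepsilon$, therefore, $x+\gamma(x)$ has strictly smaller risk than $\delta_0$ at every $\theta$. $\square$

**NOTE.** Let $v(t)=(1+t^2)^{r/2}$, $0\le r<1$ and $p>\kappa$. Brown (1980b, (29)) states, omitting the calculations, that $\delta_0$ is also dominated when

$$\gamma_i(x)=-\frac{c'(\operatorname{sgn}x_i)|x_i|^{1-r}}{b'+\sum_j|x_j|^{2-r}},\qquad0<c'<2[p(1-r)-(2-r)],\tag{16}$$

and $b'$ is large. This is not needed for Example 2, but the same argument proves it.

Take $w(t)=|t|^{-r}$, define $g$, $h$ and $H$ from it as before, and let $G(t)=(|t|+1/\varepsilon)^{1-r}/(1-r)$. Then (11) is (16), with $c'=(2-r)c$ and $b'=p(1-r)(2-r)b$. Formula (12) holds because $|X_i|^{-r}$ is integrable. We have $|g|\le G$, the function $\log G$ is $\varepsilon$-Lipschitz, and the last two inequalities in (10) hold for all large $b$. So (14) is unchanged.

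To replace (13), let $m=EM^{-1}\le1$. Under the probability measure $M^{-1}dP/m$ the variable $Z_i$ is symmetric, so $X_i^2$ has mean at most $\theta_i^2+1/m\le(1+\theta_i^2)/m$. Jensen's inequality, used as in Brown's (23), gives

$$v(\theta_i)\,E_\theta[M^{-1}|X_i|^{-r}]\ge m^{1+r/2}.$$

Thus (15) holds with $m^{1+r/2}$ in place of its first expectation, and $m\to1$ as $\varepsilon\to0$. This proves domination. It gives the lower bound in Brown's accompanying inequality (30) up to an arbitrarily small loss in the constant; the exact constant is not claimed here.

## 4. Concluding remarks.

The proof of Example 2 shows why only the tails of $v$ matter. Changing $v$ on a bounded interval, while keeping it positive and continuous, affects neither (7) nor the right side of (15). Its effect on the converse is absorbed by $a$ and $b$. These constants may be large, and we have not tried to maximize the improvement in risk.

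The two examples need different treatments of the sampling error. For a power weight, the logarithmic derivatives of $G$ and $H$ can be made uniformly small, so the error costs only a factor close to one. For an exponential weight they cannot, but the identity (5) then handles the error exactly.
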